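# The Effective Dimension of Spectral Methods in Agnostic Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares regression with a bounded kernel and bounded outputs. The predictor competes with the unit ball of the reproducing kernel Hilbert space, and nothing is assumed about the regression function. Zhang (2005) bounded the excess risk through the effective dimension $D_\lambda=\mathrm{tr}[\Sigma(\Sigma+\lambda I)^{-1}]$, although the fixed design calculation involves only the smaller quantity $V_\lambda=\mathrm{tr}[\Sigma^2(\Sigma+\lambda I)^{-2}]$. We show that for ridge regression $D_\lambda$ can be replaced by $\max(V_\lambda,\sqrt{D_\lambda})$, and that no spectral method with filter values in $[0,2]$ does better, however it is tuned. These bounds concern the expected excess risk in the worst case over problems whose eigenvalues lie below a given sequence $\sigma$. They agree up to absolute constants for every sequence with sum at most one, once the sample size satisfies $n\ge\sigma_2^{-2}$. Consequently ridge regression, norm constrained least squares, early stopped gradient descent and principal component regression can all be polynomially suboptimal. For the exponential kernel we give a distribution, depending on $n$, on which all of them have excess risk $\Omega(n^{-2/3})$, while one pass of stochastic gradient descent has expected excess risk $O(1/n)$.

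## 1 Introduction

The complexity of a kernel method is usually measured by the effective dimension $D_\lambda$ of Zhang (2005). He showed that empirical risk minimization over a ball has excess risk $O(\lambda)$ whenever $n\lambda\ge\max(1,D_\lambda)$. The result is agnostic: the regression function need not belong to the ball, or be close to it.

Zhang arrives at $D_\lambda$ through a fixed design calculation whose exact answer is a smaller quantity, which we call $V_\lambda$. He passes to $D_\lambda$ for simplicity, remarking that the two have the same order at the relevant scale. This is true for polynomially decaying eigenvalues. It fails when a sizable part of the trace is spread over many very small eigenvalues, as happens for kernels on high dimensional data. It is then natural to ask how much of the fixed design formula survives in random design.

We answer this question for spectral methods with filter values in $[0,2]$. This family contains the three procedures that Zhang discusses: constrained least squares, penalized least squares, and truncation to the leading principal components. The answer is a third dimension,
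$$W_\lambda=\max(V_\lambda,\sqrt{D_\lambda}).$$
Ridge regression attains the rate determined by $W_\lambda$. In the worst case under a given bound on the eigenvalues, no method in the family attains a better one, provided two terms of that bound lie above the critical scale. The square root reflects a bias that needs both random design and misspecification. Other estimators avoid it, and can gain a factor as large as $n^{1/3}$.

Earlier work establishes the optimality of ridge regression and other spectral methods under source conditions and conditions on the eigenvalue decay; see Caponnetto and De Vito (2007), Blanchard and Mücke (2016), Lin et al. (2020) and Zhang, Li and Lin (2023). For general spectra, the closest upper bound we know is that of Hsu et al. (2014). They obtain $V_\lambda/n$ for the effect of noise, but their bound on the effect of misspecification is of order $D_\lambda/n$. We replace that order by $V_\lambda/n+D_\lambda/(n^2\lambda)$, up to an additive $O(n^{-2})$. Our proof builds on the leave-one-out and exchangeability arguments of Zhang (2003) and Mourtada and Rosasco (2022), and introduces no logarithmic factors.

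Two ingredients of our lower bound are familiar. Many small eigenvalues act on the Gram matrix like an additional ridge (Bartlett et al., 2020). Inverting a sample covariance produces a bias, which affects misspecified least squares (Dereziński et al., 2021, 2022). We combine them in a problem where the additional ridge depends on the input, and where no filter can avoid the resulting bias without discarding a useful weak feature.

Several other separations are known. Chatterjee (2014) and Vaškevičius and Zhivotovskiy (2023) show that constrained least squares can be suboptimal. Amir et al. (2021) separate stochastic from full gradient descent for general convex losses. Wu et al. (2025) do so on individual well specified least squares problems, also using many small eigenvalues. Our lower bound holds simultaneously for all filters in the family, and it comes with a matching upper bound. Its cause is also different, since we show that the square root term is absent when the regression function lies in the unit ball.

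Section 2 fixes notation, and Section 3 explains where the square root comes from. Section 4 proves the upper and lower bounds. Section 5 gives examples, and Section 6 concludes. For comparison, Appendix A derives by standard arguments the rates of empirical risk minimization and of unrestricted estimators.

## 2 Kernel Regression and Spectral Methods

A *problem* consists of a measurable positive semi-definite kernel $K$ and a distribution of $(x,y)$ such that
$$K(x,x)\le1,\qquad |y|\le1.$$
The reproducing kernel Hilbert space $H$ is assumed separable, and its norm is $\|\cdot\|$. We write $\psi_x=K(x,\cdot)$ and $\Sigma=E\psi_x\psi_x^T$. For a positive operator $A$ we put $\|p\|_A^2=p^TAp$, so that $\|p\|_\Sigma^2=Ep(x)^2$.

Let $C$ be the unit ball of $H$. The risk and excess risk of a predictor are
$$L(p)=E(p(x)-y)^2,\qquad \mathcal E(p)=L(p)-\inf_{q\in C}L(q).$$
An estimator sees the kernel and $n$ independent examples $(x_i,y_i)$. Its output need not lie in $C$, so the excess risk can be negative. We abbreviate $\psi_{x_i}$ to $\psi_i$.

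**Definition 2.1** *Let $G$ be the Gram matrix of the sample, $G^\dagger$ its pseudo-inverse, and $\mathbf y$ the vector of outputs. A spectral fit is a predictor*
$$p=\sum_i\alpha_i\psi_i,\qquad \alpha=G^\dagger f(G)\mathbf y,$$
*where the filter $f$ takes values in $[0,2]$. A spectral method is an estimator that always returns a spectral fit. Its filter may depend on the whole sample.*

The residual vector of such a fit is $(I-f(G))\mathbf y$, so the condition says that no eigencomponent of $\mathbf y$ is amplified in the residual. Ridge regression has $f(z)=z/(z+\rho)$. Least squares over a ball of any radius has the same filter with a data dependent $\rho\ge0$, if ties are broken by least norm. Principal component regression has a filter with values in $\{0,1\}$. Gradient descent from zero has $f(z)=1-\prod_j(1-\gamma_jz/n)$, which qualifies for step sizes $\gamma_j\in[0,2]$ because $\|G\|\le n$. See Bauer et al. (2007) for background on filters. Tuning by cross-validation does not lead out of the family.

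If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Sigma$, the three dimensions are
$$D_\lambda=\sum_i\frac{\lambda_i}{\lambda_i+\lambda},\qquad V_\lambda=\sum_i\Big(\frac{\lambda_i}{\lambda_i+\lambda}\Big)^2,\qquad W_\lambda=\max(V_\lambda,\sqrt{D_\lambda}).\tag{1}$$
Each $F\in\{D,V,W\}$ determines a rate
$$\epsilon_n(F)=\min\{\lambda>0:\ n\lambda\ge\max(1,F_\lambda)\}.$$
By continuity, equality holds at $\lambda=\epsilon_n(F)$. Since $V_\lambda\le D_\lambda\le1/\lambda$, we have
$$\frac1n\le\epsilon_n(V)\le\epsilon_n(W)\le\epsilon_n(D)\le\frac1{\sqrt n},\qquad \epsilon_n(W)\le\max(\epsilon_n(V),n^{-2/3}).\tag{2}$$

Let $\hat p_C$ minimize the empirical risk over $C$. In our normalization, Corollary 4.1 of Zhang (2005) states that for each $t\ge0$, with probability at least $1-4e^{-t}$,
$$\mathcal E(\hat p_C)\le72(2t+1)^2\epsilon_n(D).\tag{3}$$
Theorem 4.2 will show that each of the three rates is the worst case rate of a natural class of estimators.

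We also need the population ridge solution $p_\lambda=(\Sigma+\lambda I)^{-1}Ey\psi_x$. With $L_\lambda=\min_p[L(p)+\lambda\|p\|^2]$, it satisfies
$$L(p)+\lambda\|p\|^2=L_\lambda+\|p-p_\lambda\|^2_{\Sigma+\lambda I},\qquad L_\lambda\le\inf_{q\in C}L(q)+\lambda.\tag{4}$$

## 3 Effective dimensionality in fixed and random design

This section is only motivation, and the proofs do not depend on it.

In fixed design, the expected risk of ridge regression is at most $L_\lambda+V_\lambda/n$, with both quantities computed from the design points. This holds for every regression function, because the mean of the estimator is exactly $p_\lambda$.

In random design the mean moves. Consider a sample with equally many outputs $-1$ and $+1$. All examples share a constant feature, whose coefficient $c$ we leave unpenalized for simplicity. Each positive example also has a private unit feature that will not occur again. Such features contribute to $D_\lambda$, but hardly at all to $V_\lambda$.

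With penalty $\rho=n\lambda$, optimizing the private coefficient of a positive example gives
$$\min_u\,[(1-c-u)^2+\rho u^2]=\frac{\rho}{1+\rho}(1-c)^2.$$
Thus positive examples receive less weight than negative ones. The fitted constant is $c=-1/(2\rho+1)$, whereas the best constant is zero.

On the training inputs, the private features compensate for this error. On a new input they do not, and the cost is of order $(n\lambda)^{-2}$. Here $D_\lambda$ is of order $1/\lambda$, so the cost is of order $D_\lambda/(n^2\lambda)$. It falls below $\lambda$ when $n\lambda\ge\sqrt{D_\lambda}$.

A different filter could remove this bias by ignoring the small eigenvalues of $G$. To obtain a lower bound for all filters, we will place a useful feature among those same eigenvalues.

## 4 Complexity of Spectral Learning

### 4.1 Leverage inequalities

In this subsection and the next, let
$$N=n+1,\qquad \rho=N\lambda,\qquad \eta=1/\rho,\qquad Q=(\Sigma+\lambda I)^{-1}.$$
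We assume $\lambda\le1$ and $\rho\ge20$, so that $1/N\le\eta\le1/20$. The ridge estimator $\hat p$ minimizes
$$\sum_{i=1}^n(p(x_i)-y_i)^2+\rho\|p\|^2.$$
Using $N\lambda$ in place of $n\lambda$ only simplifies the formulas.

Add one more independent example to the sample, and put $B_j=(\rho I+\sum_{i\le j}\psi_i\psi_i^T)^{-1}$ for $0\le j\le N$. The Sherman–Morrison formula gives
$$B_j\psi_{j+1}=(1+q)B_{j+1}\psi_{j+1},\qquad B_{j+1}=B_j-\frac{B_j\psi_{j+1}\psi_{j+1}^TB_j}{1+q},\tag{5}$$
where $q=\psi_{j+1}^TB_j\psi_{j+1}\in[0,\eta]$.

The first inequality below uses an expected residual recursion, as in Chen et al. (2025). The second is the exchangeability argument of Mourtada and Rosasco (2022).

**Lemma 4.1** *Let $\bar B_j=EB_j$. For $1\le j\le n$,*
$$\bar B_j\preceq\frac{1+\eta}{j}Q,\qquad E[B_j\Sigma B_j]\preceq\frac{(1+\eta)^2}{j+1}\bar B_j.$$

**Proof** Put $\kappa=1/(1+\eta)$. Since $E[(B_j-\bar B_j)\Sigma(B_j-\bar B_j)]\succeq0$, (5) gives
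$$\bar B_{j+1}\preceq\bar B_j-\kappa\bar B_j\Sigma\bar B_j\preceq(\bar B_j^{-1}+\kappa\Sigma)^{-1}.$$
The last step uses $I-X\preceq(I+X)^{-1}$ for $X\succeq0$. By induction from $j=0$, we obtain $\bar B_j^{-1}\succeq\rho I+j\kappa\Sigma\succeq j\kappa Q^{-1}$. This is the first claim.

For the second, (5) and exchangeability give
$$E[B_j\Sigma B_j]\preceq\frac{(1+\eta)^2}{j+1}E\Big[B_{j+1}\sum_{i\le j+1}\psi_i\psi_i^TB_{j+1}\Big].$$
The operator in brackets is at most $B_{j+1}$, which is at most $B_j$. □

Let $G_N$ be the Gram matrix of all $N$ examples, and let $R=\rho(G_N+\rho I)^{-1}$. Its entries are $R_{ij}=\delta_{ij}-\psi_i^TB_N\psi_j$. Define
$$h_i=1-R_{ii},\qquad w_i=\sum_{j\ne i}R_{ij}^2.$$
The next lemma shows that $D_\lambda$ controls the diagonal of $I-R$, while $V_\lambda$ controls the remaining entries.

**Lemma 4.2** *We have $0\le w_i\le h_i\le\eta/(1+\eta)$, and*
$$Eh_i\le D_\lambda/N,\qquad Ew_i\le3V_\lambda/N.$$

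**Proof** The upper bound on $h_i$ follows from (5) by symmetry. Since $R^2\preceq R$, we have $w_i\le R_{ii}-R_{ii}^2\le h_i$.

Let $\hat\Sigma=N^{-1}\sum_i\psi_i\psi_i^T$. Then $\sum_ih_i=\mathrm{tr}[\hat\Sigma(\hat\Sigma+\lambda I)^{-1}]$, which is concave in $\hat\Sigma$. Jensen's inequality gives the bound on $Eh_i$.

Write $B=B_{n-1}$. Two applications of (5) give $|R_{nN}|\le|\psi_n^TB\psi_N|$. With $A=Q^{-1/2}BQ^{-1/2}$ and $S=\Sigma Q$, it follows that
$$ER_{nN}^2\le E\,\mathrm{tr}(\Sigma B\Sigma B)=E\,\mathrm{tr}(SASA)\le\mathrm{tr}(S^2EA^2).$$
Using Lemma 4.1 and $\lambda B^2\preceq B/N$, we obtain
$$EA^2=Q^{-1/2}E[B(\Sigma+\lambda I)B]Q^{-1/2}\preceq\frac{(1+\eta)^3+(1+\eta)}{n(n-1)}I.$$
Finally $Ew_i=nER_{nN}^2$ and $\mathrm{tr}S^2=V_\lambda$. The stated constant follows from $\eta\le1/20$ and $N\ge20$. □

### 4.2 Generalization bounds for ridge regression

Let $\hat p_N$ be the ridge fit to all $N$ examples, and let $\hat p_{-J}$ be the fit with the examples in $J$ removed. The penalty is $\rho$ in every case. The residual vector of $\hat p_N$ is $R\mathbf y$, and
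$$(R\mathbf y)_J=R_{JJ}\,\big(y_i-\hat p_{-J}(x_i)\big)_{i\in J}.\tag{6}$$
To see this, replace the outputs in $J$ by the predictions of $\hat p_{-J}$. The full fit then becomes $\hat p_{-J}$, whose residuals on $J$ vanish, and (6) follows by linearity.

Write $e_i=y_i-\hat p_{-i}(x_i)$ for the leave-one-out residual. Each $\hat p_{-i}$ has the distribution of $\hat p$.

**Lemma 4.3** *The variance of ridge regression satisfies*
$$E\|\hat p-E\hat p\|_\Sigma^2\le\tfrac54E[w_1e_1^2].$$

**Proof** The Efron–Stein inequality states that a function $Z$ of independent variables has variance at most $\sum_iE(Z-Z_i)^2$, whenever $Z_i$ does not depend on the $i$th variable. Treating $x_2$ as the test input, it bounds the left hand side by $nE\delta^2$, where
$$\delta=\hat p_{-2}(x_2)-\hat p_{-\{1,2\}}(x_2).$$

For $i=1,2$, put $g_i=y_i-\hat p_{-\{1,2\}}(x_i)$ and $\beta_i=R_{12}/R_{ii}$. By (6),
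$$e_1=g_1+\beta_1g_2,\qquad e_2=g_2+\beta_2g_1.$$
Therefore
$$\delta=g_2-e_2=-\beta_2\,\frac{e_1-\beta_1e_2}{1-\beta_1\beta_2}.$$
Since $I-R\succeq0$, we have $|R_{12}|\le\sqrt{h_1h_2}$. Hence $|\beta_i|\le(1+\eta)|R_{12}|\le\eta$, and
$$|\delta|\le\frac{|R_{12}|(|e_1|+\eta|e_2|)}{1-\eta}.$$
Minkowski's inequality and exchangeability now give
$$nE\delta^2\le\Big(\frac{1+\eta}{1-\eta}\Big)^2nE[R_{12}^2e_1^2]\le\tfrac54E[w_1e_1^2].\qquad\square$$

**Lemma 4.4** *The bias $u=E\hat p-p_\lambda$ satisfies*
$$\|u\|^2_{\Sigma+\lambda I}\le E[(h_1^2+N^{-2})e_1^2].$$

**Proof** The normal equations and (6) give
$$\rho\hat p_N=\sum_{i\le N}(1-h_i)e_i\psi_i,\qquad \hat p_N=\hat p_{-1}+e_1B_N\psi_1.$$
By independence, $E[e_1\psi_1]=Ey\psi_x-\Sigma E\hat p$. Taking expectations in both identities, we find
$$(\Sigma+\lambda I)u=-E[h_1e_1\psi_1]-\lambda E[e_1B_N\psi_1].$$
Exchangeability gives
$$E(u^TB_N\psi_1)^2\le\frac{E[u^TB_Nu]}{N}\le\frac{\|u\|^2}{N^2\lambda}.$$
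Taking the inner product of the preceding identity with $u$ therefore yields
$$\|u\|^2_{\Sigma+\lambda I}\le\|u\|_\Sigma\,(Eh_1^2e_1^2)^{1/2}+\sqrt\lambda\,\|u\|\,(N^{-2}Ee_1^2)^{1/2}.$$
The Cauchy–Schwarz inequality in $\mathbb R^2$ completes the proof. □

**Theorem 4.1** *Let $\lambda\le1$ and $N\lambda\ge20$, and suppose that $|y-p_\lambda(x)|\le r$ almost surely. Then*
$$E\|\hat p-p_\lambda\|_\Sigma^2\le r^2\Big[\frac{9V_\lambda}{N}+\frac{3D_\lambda}{N^2\lambda}+\frac3{N^2}\Big].\tag{7}$$
*Moreover, for every problem and every $\lambda\le1$ with $N\lambda\ge100\max(1,W_\lambda)$,*
$$EL(\hat p)\le\min_{p\in H}[L(p)+\lambda\|p\|^2]+\lambda/2.\tag{8}$$
*In that case $E\mathcal E(\hat p)\le3\lambda/2$.*

**Proof** Let $\Delta=E\|\hat p-E\hat p\|_\Sigma^2+\|u\|^2_{\Sigma+\lambda I}$. This quantity dominates the left hand side of (7). It is finite because $\rho\|\hat p\|^2\le n$.

Insert $e_1^2\le2r^2+2(\hat p_{-1}(x_1)-p_\lambda(x_1))^2$ into Lemmas 4.3 and 4.4. For the first summand use the expectation bounds of Lemma 4.2, together with $h_1^2\le\eta h_1$. For the second use $w_1\le\eta$ and $h_1^2+N^{-2}\le2\eta^2$. We obtain
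$$\Delta\le r^2\Big[\frac{15V_\lambda}{2N}+\frac{2D_\lambda}{N^2\lambda}+\frac2{N^2}\Big]+\Big(\frac52\eta+4\eta^2\Big)\Delta.$$
The coefficient of $\Delta$ on the right is at most $0.135$. Hence $\Delta$ is bounded by the right hand side of (7).

For (8), take $r=1+\|p_\lambda\|$. The hypothesis makes the bracket in (7) at most $\lambda/8$, so $\Delta\le\lambda(1+\|p_\lambda\|^2)/4$. Applying (4) to $E\hat p$ gives
$$EL(\hat p)=L_\lambda+\Delta-\lambda\|p_\lambda+u\|^2.$$
Since $\|p_\lambda+u\|^2\ge\frac12\|p_\lambda\|^2-\|u\|^2$ and $\lambda\|u\|^2\le\Delta$, we conclude that
$$EL(\hat p)\le L_\lambda+2\Delta-\tfrac\lambda2\|p_\lambda\|^2\le L_\lambda+\tfrac\lambda2.\qquad\square$$

The term containing $D_\lambda$ is unnecessary when the regression function $p_*$ belongs to $C$. In that case
$$\hat p-p_*=-\rho B_np_*+B_n\sum_{i\le n}(y_i-p_*(x_i))\psi_i,$$
and the two terms are orthogonal in expectation. By Lemma 4.1 and $\bar B_n\preceq I/\rho$, the first contributes at most $(1+\eta)^2\lambda$ to the excess risk. By (5), the second contributes at most $E\sum_{i\le n}(\psi_N^TB_n\psi_i)^2\le(1+\eta)^2Ew_N$. Thus $E\mathcal E(\hat p)\le2\lambda+4V_\lambda/N$.

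### 4.3 A problem that is hard for every filter

**Definition 4.1** *A two-class problem with parameters $0<\pi\le1/2$ and $a,t>0$ is a problem of the following form.*

- *With probability $\pi$, the input is a fixed point $o$, and $y=-1$.*
- *With probability $\pi$, the input is drawn from a distribution $P_+$ on a set $X_+$, and $y=1$.*
- *Otherwise the input is a null point with $\psi_x=0$, and $y=0$.*

*On $\{o\}\cup X_+$ the kernel is $a+K_+$. Here $K_+$ is positive semi-definite, $K_+(o,\cdot)=0$, and $E_{x'\sim P_+}K_+(x,x')=t$ for every $x\in X_+$.*

The parameter $t$ is the strength of a weak feature that distinguishes the two classes. Let $n_-$ and $n_+$ be the numbers of negative and positive examples. Let $G_+$ be the Gram matrix of $K_+$ on the positive examples.

**Lemma 4.5** *Consider a two-class problem with $k=n\pi\ge1000$ and $t\le10^{-6}k^{-4/3}$. Suppose that the sample satisfies*
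$$|n_\pm-k|\le k^{2/3},\qquad \tfrac18I\preceq G_+\preceq2ak^{2/3}I.\tag{9}$$
*Then every spectral fit $p$ has $\mathcal E(p)\ge\pi\sqrt t$.*

**Proof** Null examples give zero rows and columns of $G$, so we discard them. Let $1_-$ and $1_+$ be the indicator vectors of the two classes, and let $1=1_-+1_+$. After padding $G_+$ with zeros, $G=a11^T+G_+$. Put $b=an_-$. Then $G1_-=b1$, and so
$$1_+=(G/b-I)1_-,\qquad \mathbf y=(G/b-2I)1_-.\tag{10}$$
From (9) we have
$$0.9k\le n_\pm\le1.1k,\qquad 1/a\le16k^{2/3}\le1.6k,\qquad b\ge1/2.$$
Let $\nu$ be the spectral measure of $G$ at the unit vector $1_-/\sqrt{n_-}$, so that $1_-^Tg(G)1_-=n_-\int g\,d\nu$ for every function $g$. We first establish two properties of $\nu$.

*The measure $\nu$ is supported on $[1/28,\infty)$.* The vectors that are constant on the negative examples form a subspace containing both $1_-$ and the range of $G$. This subspace is therefore invariant under $G$. If $v$ belongs to it and $v_+$ is its restriction to the positive examples, then
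$$|v|^2=\frac{(1^Tv-1_+^Tv)^2}{n_-}+|v_+|^2\le4a(1^Tv)^2+\frac72|v_+|^2\le28\,v^TGv.$$
Here we used $2/n_-\le4a$ and $1+2n_+/n_-\le7/2$.

*The part of $\nu$ above $b$ is concentrated near $2b$.* Put $J=\int_{z\ge b}|z/b-2|\,d\nu(z)$. By the Cauchy–Schwarz inequality and (10),
$$J^2\le\int(z/b)^2(z/b-2)^2d\nu(z)=\frac{|G\mathbf y|^2}{b^2n_-}.$$
Since $G\mathbf y=a(n_+-n_-)1+G_+1_+$, (9) gives
$$J\le\frac{2k^{2/3}}{n_-}\Big(\sqrt{1+n_+/n_-}+\sqrt{n_+/n_-}\Big)\le6k^{-1/3}.$$

Now let $p$ be a spectral fit with filter $f$ and coefficients $\alpha$. Set $c=p(o)$ and $M=1_+^T\alpha$. By (10),
$$c=\int f(z)(z/b-2)\,d\nu(z),\qquad M=n_-\int\frac{f(z)}z(z/b-1)(z/b-2)\,d\nu(z).$$
Let $F=\int_{z<b}f(z)(2-z/b)\,d\nu(z)$. Its integrand is nonnegative. Since $f\le2$, the formula for $c$ gives $F\le|c|+2J$.

In the formula for $M$, use $(1-z/b)/z\le28$ for $1/28\le z<b$, and $(z/b-1)/z\le1/b$ for $z\ge b$. This gives
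$$M\le28n_-F+2J/a\le31k|c|+400k^{2/3}.\tag{11}$$
In words, a spectral fit cannot put much weight on the weak feature without moving the constant $c$ away from zero.

The mean of $p$ under $P_+$ is $c+tM$. Using $(1-p)^2\ge1-2p$ on $X_+$ and then (11), we get
$$\begin{aligned}L(p)&\ge\pi(1+c)^2+\pi(1-2c-2tM)\\&\ge2\pi+\pi\big(c^2-62tk|c|-800tk^{2/3}\big)\\&\ge2\pi-\pi\big(961t^2k^2+800tk^{2/3}\big)\ \ge\ 2\pi-0.81\,\pi\sqrt t.\end{aligned}$$
The last step uses $\sqrt t\,k^{2/3}\le10^{-3}$.

On the other hand, the function $q=E_{x\sim P_+}\psi_x-\psi_o$ equals $t$ on $X_+$ and vanishes at $o$ and at the null point. Hence $\|q\|^2=E_{x\sim P_+}q(x)-q(o)=t$. Thus $q/\sqrt t\in C$, and its risk is $2\pi-\pi(2\sqrt t-t)$. Since $t\le0.01\sqrt t$, the lemma follows. □

The lemma is deterministic and covers all filters at once. It therefore applies even to a filter chosen with knowledge of the distribution. By the Chernoff bound, the conditions on $n_\pm$ in (9) fail with probability at most $4\exp(-k^{1/3}/3)$.

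### 4.4 Worst case rates for a given spectrum

Fix a sequence $\sigma_1\ge\sigma_2\ge\cdots\ge0$ with $\sum_i\sigma_i\le1$. Let $\mathcal P_\sigma$ be the class of problems with $\lambda_i\le\sigma_i$ for all $i$. In statements about this class, the dimensions (1) and their rates are computed from $\sigma$. They dominate those of every problem in the class. We write $\asymp$ for equality up to absolute constant factors.

**Theorem 4.2** *Assume $\sigma_2\ge\epsilon_n(D)$, which holds in particular when $n\ge\sigma_2^{-2}$. Then*
$$\begin{aligned}
\text{(a)}&&\sup_{\mathcal P_\sigma}E\mathcal E(\hat p_C)&\asymp\epsilon_n(D),\\
\text{(b)}&&\inf_{\text{spectral methods }\hat p}\ \sup_{\mathcal P_\sigma}E\mathcal E(\hat p)&\asymp\epsilon_n(W),\\
\text{(c)}&&\inf_{\text{all estimators }\hat p}\ \sup_{\mathcal P_\sigma}E\mathcal E(\hat p)&\asymp\epsilon_n(V).
\end{aligned}$$
*The rate in (b) is attained by ridge regression with a penalty depending only on $\sigma$ and $n$.*

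**Proof** Part (c) follows from Proposition A.2 with $\lambda=180\epsilon_n(V)$, and from Proposition A.3. Part (a) follows by integrating (3), and from Proposition A.4. We prove (b).

For the upper bound, apply Theorem 4.1 with $\lambda=100\epsilon_n(W)$ if this number is at most one. Otherwise take $\lambda=1$. Then $\|\hat p\|\le1$, so $\mathcal E(\hat p)\le4\le400\epsilon_n(W)$.

For the lower bound, let $\lambda=\epsilon_n(W)$. Let $c_0$ be the constant in Proposition A.1, and let $A\ge4/c_0$ be a sufficiently large absolute constant. If $\lambda\le A\epsilon_n(V)$, the claim follows from (c). We may thus assume the opposite. Then
$$n\lambda>A,\qquad V_\lambda\le n\epsilon_n(V)<n\lambda/A,\qquad\text{and hence}\qquad D_\lambda=(n\lambda)^2.$$

We first show that very small eigenvalues account for at least half of $D_\lambda$. Put
$$s_i=\frac{\sigma_i}{\sigma_i+\lambda},\qquad T=\{i:\sigma_i\le c_0/n\},\qquad \tau=\sum_{i\in T}\sigma_i.$$
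Since $\sigma_2\ge\lambda$, the set $T$ contains neither $1$ nor $2$. For $i\notin T$ we have $s_i\ge c_0/(2n\lambda)$, so
$$\sum_{i\notin T}s_i\le\frac{2n\lambda}{c_0}V_\lambda\le\frac{D_\lambda}2.$$
For $i\in T$ we have $\lambda s_i\le\sigma_i\le2\lambda s_i$. It follows that $n^2\lambda^3/2\le\tau\le2n^2\lambda^3$.

Define a two-class problem by
$$\pi=\tau/2,\qquad k=n\pi,\qquad a=\tfrac14k^{-2/3},\qquad t=10^{-6}k^{-4/3}.$$
Let $P_+$ be uniform on $X_+=\{-1,1\}^T$, and on this set let
$$K_+(x,x')=t+\frac1{4\tau}\sum_{i\in T}\sigma_ix_ix_i'.$$
Note that $(n\lambda)^3/4\le k\le(n\lambda)^3$. In particular $k\ge A^3/4$ is large, and $K(x,x)\le a+t+1/4\le1$.

We check that this problem belongs to $\mathcal P_\sigma$. Its features are $\sqrt a$ on $\{o\}\cup X_+$, $\sqrt t$ on $X_+$, and $x_i\sqrt{\sigma_i/(4\tau)}$ on $X_+$ for $i\in T$, each extended by zero. Their second moment matrix is block diagonal. The first two features form a block with trace
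$$2\pi a+\pi t\le k^{1/3}/n\le\lambda\le\sigma_2.$$
The remaining eigenvalues are $\sigma_i/8$ for $i\in T$. Thus the eigenvalues are dominated by distinct terms of $\sigma$, as required.

Condition on class sizes satisfying (9). Apply Proposition A.1 with $m=2k$ and weights $\sigma_i/\tau\le c_0/(2k)$. With probability at least $1-2e^{-2k}$,
$$\tfrac18I\preceq G_+\preceq(\tfrac38+tn_+)I\preceq\tfrac12I=2ak^{2/3}I.$$
So (9) fails with probability at most $\delta_k=4e^{-k^{1/3}/3}+2e^{-2k}$. When it fails, we still have $\mathcal E(\hat p)\ge-L(0)=-2\pi$. By Lemma 4.5, every spectral method satisfies
$$E\mathcal E(\hat p)\ge(1-\delta_k)\pi\sqrt t-2\pi\delta_k\ge\frac{\pi\sqrt t}2=\frac{k^{1/3}}{2000\,n}\ge\frac\lambda{4000}.$$
The second inequality holds when $A$, and hence $k$, is large enough. □

## 5 Examples

### 5.1 Finite dimensional problems and smoothing splines

If $\sigma$ consists of $d$ eigenvalues equal to $1/d$, with $2\le d\le\sqrt n$, all three rates have order $d/n$.

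If $\sigma_i$ is proportional to $i^{-2s}$ with $s>1/2$, both $D_\lambda$ and $V_\lambda$ have order $\lambda^{-1/(2s)}$ for small $\lambda$. All three rates then have order $n^{-2s/(2s+1)}$, with constants depending on $s$. The classical examples therefore do not distinguish the three parts of Theorem 4.2.

### 5.2 A spectrum with two levels

Let $n\ge16$. Take $\sigma_1=\sigma_2=1/4$, followed by $m$ eigenvalues equal to $1/(2m)$, where $\sqrt n\le m\le n^2$. For $1/m\le\lambda\le1$ we have $D_\lambda\asymp1/\lambda$ and $V_\lambda\asymp1+1/(m\lambda^2)$. Theorem 4.2 gives the following worst case rates.

| Estimator | Rate | Rate when $m=n^2$ |
|---|---|---|
| Empirical risk minimization over $C$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Best spectral method | $(n\min(m,n))^{-1/3}$ | $n^{-2/3}$ |
| Best estimator | $(nm)^{-1/3}$ | $n^{-1}$ |

By (2), the ratio $\epsilon_n(W)/\epsilon_n(V)$ never exceeds $n^{1/3}$. The last column thus exhibits the largest possible gap between these two rates.

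### 5.3 Exponential kernel

The separation also occurs for a standard kernel. Let $K(x,x')=\exp(x\cdot x'-1)$ on the unit ball of $\mathbb R^{m+1}$, where $m=n^2$. Put $\theta=10^{-3}n^{-2/3}$. With probability $1/2$, let $x=0$ and $y=-1$. Otherwise let $y=1$ and
$$x=\Big(\theta,\ \sqrt{(1-\theta^2)/m}\;\xi\Big),\qquad \xi\text{ uniform on }\{-1,1\}^m.$$

**Corollary 5.1** *For this problem and all sufficiently large $n$, with probability at least $1-6\exp(-n^{1/3}/4)$, every spectral fit has excess risk at least $3\cdot10^{-4}\,n^{-2/3}$. One pass of averaged stochastic gradient descent with step size $1/100$ has expected excess risk at most $400/n$.*

**Proof** This is a two-class problem with $\pi=1/2$, $k=n/2$, $a=1/e$ and $K_+(x,x')=(e^{x\cdot x'}-1)/e$. Its parameter $t$ is
$$t=\frac1e\Big[e^{\theta^2}\cosh\Big(\frac{1-\theta^2}m\Big)^m-1\Big]\in\Big[\frac{\theta^2}e,\ \theta^2+\frac1{2m}\Big].$$
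For large $n$ this is at most $10^{-6}k^{-4/3}$.

Let $\Gamma$ be the matrix of Euclidean inner products of the positive inputs. By Proposition A.1, with probability at least $1-2e^{-n}$, the Gram matrix of the corresponding vectors $\xi/\sqrt m$ lies between $I/2$ and $3I/2$. On this event $\Gamma\succeq(1-\theta^2)I/2$, and the Frobenius norm of $\Gamma$ is at most $\theta^2n+\frac32\sqrt n\le2\sqrt n$.

The power series of $K_+$ shows that $G_+\succeq\Gamma/e\succeq I/8$. Also $|K_+(x,x')|\le|x\cdot x'|$, so $\|G_+\|\le2\sqrt n\le2ak^{2/3}$ for large $n$. Thus (9) holds with the stated probability. Lemma 4.5 gives excess risk at least $\theta/(2\sqrt e)$, which proves the first claim.

The integral operator of $K$ is a rank one perturbation of that of $K_+$. By interlacing, for independent inputs $x$ and $x'$,
$$\sum_{i\ge2}\lambda_i^2\le EK_+(x,x')^2\le\theta^4+1/m\le2/n^2.$$
At $\lambda=200/n$ we therefore have $V_\lambda\le1.01$. Proposition A.2 gives the second claim. □

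### 5.4 Sampling with replacement

Suppose that stochastic gradient descent starts at zero and draws its examples from the sample uniformly with replacement. Allow any step sizes in $[0,2]$, any number of steps, and any convex combination of the iterates as output. These choices may depend on the sample, but not on the draws.

Given the sample, the mean of each iterate is the corresponding iterate of full gradient descent. The mean output is therefore a spectral fit. Since $L$ is convex, the lower bound in Corollary 5.1 also applies to the excess risk averaged over the draws.

On that problem, using each example once gives expected excess risk $O(1/n)$. Sampling the same examples with replacement gives $\Omega(n^{-2/3})$ under every such schedule.

## 6 Conclusion

We have determined how far the effective dimension bound of Zhang (2005) can be improved for least squares, in the worst case under a bound on the eigenvalues and for $n$ large enough. For empirical risk minimization over the comparison ball, it cannot be improved. Tuning the radius, the penalty or the entire filter improves the dimension to $\max(V_\lambda,\sqrt{D_\lambda})$, and ridge regression already achieves this. When $\epsilon_n(W)$ is much larger than $\epsilon_n(V)$, recovering the fixed design rate requires a method outside the spectral family.

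The hard distributions depend on the sample size, as is usual for minimax bounds. Our new upper bounds are in expectation and for the squared loss only. Filters that leave the interval $[0,2]$, as those of the conjugate gradient method can, are not covered by Lemma 4.5.

## A Auxiliary bounds

The first result is standard; compare Bartlett et al. (2020).

**Proposition A.1** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\xi_i$ be independent uniform sign vectors of a common dimension at most $m$. Let the weights $0\le\omega_i\le c_0/m$ sum to one. Then with probability at least $1-2e^{-m}$,*
$$\Big\|\sum_i\omega_i\xi_i\xi_i^T-I\Big\|\le\frac12.$$

**Proof** For a unit vector $v$, the variables $(v^T\xi_i)^2-1$ are independent and centered, with sub-exponential norms bounded by an absolute constant. Also $\sum_i\omega_i^2\le\max_i\omega_i\le c_0/m$. By Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2), their weighted sum exceeds $1/4$ in absolute value with probability at most $2\exp(-cm/c_0)$, for an absolute $c>0$.

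Take a union bound over a $1/4$-net of the sphere with at most $9^m$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. It remains to choose $c_0$ small. □

The next bound follows the usual covariance analysis of averaged stochastic gradient descent. The presence of squared eigenvalues in its variance is known from Dieuleveut and Bach (2016) and Zou et al. (2021). We include a proof of the agnostic form that we need.

**Proposition A.2** *Suppose that $n\lambda\ge180\max(1,V_\lambda)$. Let $\gamma=2/(n\lambda)$, $q_0=0$, and*
$$q_j=q_{j-1}+\gamma(y_j-q_{j-1}(x_j))\psi_j,\qquad \bar q=\frac1n\sum_{j=1}^nq_j.$$
*Then $EL(\bar q)\le L_\lambda+\lambda$, and hence $E\mathcal E(\bar q)\le2\lambda$.*

**Proof** Let $\theta_i$ be the coefficient of $y$ on the $i$th eigenfunction, normalized in $L_2$. A predictor with coefficients $f(\lambda_i)\theta_i$ has squared norm $\sum_if(\lambda_i)^2\theta_i^2/\lambda_i$. Its risk is a constant plus $\sum_i(1-f(\lambda_i))^2\theta_i^2$.

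The predictor $p_\lambda$ corresponds to $f(z)=z/(z+\lambda)$, and $Eq_j$ to $f_j(z)=1-(1-\gamma z)^j$. For $j\le n$ and $0\le z\le1$,
$$0\le f_j(z)\le\min\Big(1,\frac{2z}\lambda\Big)\le\frac{3z}{z+\lambda},\qquad 0\le1-\frac1n\sum_{j=1}^nf_j(z)\le\int_0^1e^{-2zs/\lambda}ds\le\frac\lambda{z+\lambda}.$$
The last step is the inequality $(1-e^{-v})/v\le2/(2+v)$ for $v>0$. Consequently
$$L(E\bar q)\le L(p_\lambda)=L_\lambda-\lambda\|p_\lambda\|^2,\qquad |y-(Eq_j)(x)|\le g:=1+3\|p_\lambda\|.$$

The deviations $d_j=q_j-Eq_j$ satisfy $d_j=(I-\gamma\Sigma)d_{j-1}+\gamma\zeta_j$. Here $\zeta_j$ is $(y_j-q_{j-1}(x_j))\psi_j$ minus its conditional mean given the past. If $Ed_{j-1}d_{j-1}^T\preceq g^2I$, then independence of the new example gives $E\zeta_j\zeta_j^T\preceq2g^2\Sigma$. Since $\gamma\le1/2$, it follows that
$$Ed_jd_j^T\preceq g^2(I-\gamma\Sigma)^2+2\gamma^2g^2\Sigma\preceq g^2I.$$
By induction these bounds hold for all $j$.

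Solving the recursion gives
$$\bar q-E\bar q=\frac1n\sum_{j=1}^nA_j\zeta_j,\qquad A_j=\gamma\sum_{l=0}^{n-j}(I-\gamma\Sigma)^l.$$
The operator $A_j$ is the function $f_{n-j+1}(z)/z\le3/(z+\lambda)$ of $\Sigma$. The $\zeta_j$ are martingale differences, so
$$E\|\bar q-E\bar q\|_\Sigma^2\le18g^2V_\lambda/n\le\lambda(1+\|p_\lambda\|^2),$$
where we used $g^2\le10(1+\|p_\lambda\|^2)$. Adding $L(E\bar q)$ proves the claim. □

The following lower bound uses a hypercube prior, as in Assouad's method.

**Proposition A.3** *If $\sigma_2\ge\epsilon_n(V)$, every estimator satisfies $\sup_{\mathcal P_\sigma}E\mathcal E(\hat p)\ge\epsilon_n(V)/16$.*

**Proof** Let $\lambda=\epsilon_n(V)$ and $s_i=\sigma_i/(\sigma_i+\lambda)$. The assumption gives $V_\lambda\ge1/2$, so $n\lambda/2\le V_\lambda\le n\lambda$.

Let $x=i$ with probability $\sigma_i$, and let $K(i,j)=\delta_{ij}$. Put any remaining mass on a null point with output zero. At $x=i$, let $y\in\{-1,1\}$ have mean $\omega_i\theta_i$, where the $\omega_i$ are independent uniform signs and $\theta_i^2=1/(4n(\sigma_i+\lambda))\le1/4$.

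The predictor $q(i)=s_i\omega_i\theta_i$ has $\|q\|^2\le V_\lambda/(4n\lambda)\le1$, and
$$L(0)-L(q)\ge\sum_i\sigma_i\theta_i^2s_i=\frac{V_\lambda}{4n}.$$

Let $\hat\omega_i$ be the posterior mean of $\omega_i$ given the sample and the other signs. With those signs fixed, let $P$ and $P'$ be the probability functions of the sample under $\omega_i=1$ and $\omega_i=-1$. Then
$$E\hat\omega_i^2=\frac12\sum\frac{(P-P')^2}{P+P'}\le\sum(\sqrt P-\sqrt{P'})^2\le2n\sigma_i\Big(1-\sqrt{1-\theta_i^2}\Big)\le2n\sigma_i\theta_i^2.$$
The middle inequality is the subadditivity of squared Hellinger distance over independent examples.

For any estimator, maximizing the posterior mean of $2\omega_i\theta_i\hat p(i)-\hat p(i)^2$ over $\hat p(i)$ gives
$$E[L(0)-L(\hat p)]\le\sum_i\sigma_i\theta_i^2E\hat\omega_i^2\le\frac{V_\lambda}{8n}.$$
The excess risk, averaged over the signs, is thus at least $V_\lambda/(8n)\ge\lambda/16$. □

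**Proposition A.4** *If $\sigma_2\ge\epsilon_n(D)$, then $\sup_{\mathcal P_\sigma}E\mathcal E(\hat p_C)\ge c\,\epsilon_n(D)$ for an absolute constant $c>0$.*

**Proof** Let $\lambda=\epsilon_n(D)$. By Proposition A.3 we may assume $\lambda>50\epsilon_n(V)$. Then $D_\lambda=n\lambda>50$ and $V_\lambda\le D_\lambda/50$.

Let $T=\{i:\sigma_i\le\lambda/24\}$. Indices outside $T$ contribute at most $25V_\lambda\le D_\lambda/2$ to $D_\lambda$. Hence $\tau=\sum_{i\in T}\sigma_i\ge n\lambda^2/2$.

Use the kernel $K(i,j)=\delta_{ij}$. The input $1$ has probability $\lambda$ and output $1$. Each $i\in T$ has probability $\sigma_i$ and a uniformly random sign as output. The remaining mass goes to a null point with output zero. This problem lies in $\mathcal P_\sigma$. Its regression function lies in $C$, so $\mathcal E(p)\ge\lambda(1-p(1))^2$ for every $p$.

Let $n_i$ be the number of examples at $i$, and let $Y_i$ be the sum of their outputs. The ridge fit with penalty $\rho$ has values $Y_i/(n_i+\rho)$. Take
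$$\rho=n\lambda/6,\qquad Z=\sum_{i\in T}Y_i^2\,\mathbf 1\{n_i\le\rho\}.$$
For $i\in T$ we have $\rho-1\ge2n\sigma_i$. Markov's inequality therefore gives
$$EZ=\sum_{i\in T}n\sigma_i\,P\big(1+\mathrm{Bin}(n-1,\sigma_i)\le\rho\big)\ge n\tau/2.$$
Also $EZ^2\le3E(\sum_{i\in T}n_i)^2\le6(n\tau)^2$, since $n\tau\ge1$. By the Paley–Zygmund inequality, $Z\ge n\tau/4$ with probability at least $1/96$.

On this event the ridge fit has squared norm at least $Z/(4\rho^2)\ge9/8$. Hence $\hat p_C$ is a ridge fit with a penalty larger than $\rho$. Moreover $n_1\le200n\lambda$ except with probability $1/200$. With probability at least $1/96-1/200$, we thus have
$$1-\hat p_C(1)\ge\frac{\rho}{n_1+\rho}\ge\frac1{1201}.$$
This proves the claim. □
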